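# Exact Error Rates for Dimension Estimation: the Cost of Noise on a Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax probability of misjudging the dimension of a manifold from $n$ samples with Gaussian noise of size $\sigma$. Kim, Rinaldo and Wasserman showed that this probability is superexponentially small without noise, and left the effect of noise open. We find its $n$-th root up to a factor $1+o(1)$ as $n\to\infty$ and $\sigma\to0$ at any relative speed, and show that a least-squares test attains it. For dimensions $d<D$, the behaviour changes at $\sigma\asymp n^{-2/d}/\sqrt{\log n}$. Above this level the root is $KV(4\pi e\sigma^2\log\frac1\sigma)^{(D-d)/2}$, where $K$ bounds the density and $V$ the volume. Below it the root is set by the curvature bound $1/\tau$, and for curves against surfaces it equals $4e^2KV^3/(27\tau n^2)$.

## 1 Introduction

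Most manifold learning methods need the intrinsic dimension of the data as an input. A finite sample never settles this dimension, since a sufficiently winding curve passes through any finite set. Under regularity assumptions, however, it becomes very unlikely that a large sample is fitted by a manifold of too small a dimension.

Kim, Rinaldo and Wasserman (2019) quantified this for manifolds of bounded reach. For noiseless data, they bounded the minimax probability $R_n$ of confusing two dimensions $d<D$ by
$$
\left(c\,n^{-2(D-d)}\right)^n\le R_n\le\left(C\,n^{-(D-d)/d}\right)^n .
$$
For noisy data, the deconvolution estimator of Koltchinskii (2000) has an exponentially small error. Kim et al. asked for matching bounds and for an analysis with noise, predicting that enough noise would turn the superexponential rate into an exponential one.

We show how much noise is enough and what the rate is along the whole transition. Because the risk is an $n$-th power, an unknown constant in its base leaves it undetermined by a factor $C^n$. We therefore identify this constant too.

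### 1.1 Contributions

We first define a function $\Psi(a,b)$, depending only on $d$ and $s=D-d$, which measures the volume of the datasets that a smooth function can fit approximately. Our main result (Theorem 1) is that, as $n\to\infty$ and $\sigma\to0$,
$$
R_{n,\sigma}^{1/n}=(1+o(1))\,KV\,\Psi\!\left(\tfrac1\tau\left(\tfrac Vn\right)^{2/d},\ \sigma\sqrt{2s\log\tfrac1\sigma}\right).
$$
The right-hand side does not involve the ambient dimension. We prove $\Psi(a,b)\asymp(a+b)^s$. We evaluate $\Psi$ when noise dominates, for all $d$ and $D$, and when curvature dominates, for $(d,D)=(1,2)$.

We then confirm that the rate is exponential for every fixed $\sigma>0$ (Theorem 2). Finally, we treat estimation among many dimensions, and the original model of Kim et al., which has no explicit volume bound. In that model we determine the base, including its dependence on both reach parameters, up to a factor depending only on the ambient dimension.

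### 1.2 Related Works

The closest work is that of Kim et al. (2019), whose estimator uses a traveling salesman path. Block et al. (2022) give finite-sample guarantees without noise and list noise as a direction for future work. Little et al. (2017) analyse multiscale PCA with noise. Seo et al. (2026) obtain minimax rates in squared loss for a real-valued, finite-scale notion of dimension. These works do not determine the optimal error probability.

Our test statistic is the one used by Fefferman et al. (2016) to test the manifold hypothesis. Arias-Castro et al. (2005) use metric entropy to bound how many random points a smooth surface can contain. We use the same idea for preliminary bounds, but it loses a constant per point. The exact constant comes from comparing free and zero boundary conditions, a familiar device in statistical mechanics. Our formula for curves is analogous to that of Bárány (1999) for random points in convex position.

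## 2 Preliminaries

We first describe the model, then the risk and the test.

### 2.1 Noisy Manifolds

The reach of a closed set is the supremum of the $t$ such that every point at distance less than $t$ from the set has a unique nearest point in it. Fix an ambient dimension $m$ and positive parameters $\Delta,\tau_0,\tau,V,K$, with $\tau_0\le\min\{\tau,\Delta/2\}$.

Let $\mathcal M_d$ be the set of compact $d$-dimensional $C^2$ submanifolds of $\mathbb R^m$, possibly with boundary or disconnected, that

- lie in the centered ball of radius $\Delta$;
- have reach at least $\tau_0$, and second fundamental form of norm at most $1/\tau$;
- have volume at most $V$.

Let $\mathcal P_d$ be the set of distributions with density at most $K$ with respect to the volume measure of some $M\in\mathcal M_d$. We observe
$$
Y_i=X_i+\sigma\xi_i,\qquad i=1,\dots,n,
$$
where the $X_i\sim P$ and $\xi_i\sim\mathcal N(0,I_m)$ are independent and $\sigma\ge0$ is known.

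Fix $1\le d<D\le m$ and put $s=D-d$. We write $\mathbb B$ for a closed Euclidean unit ball and $\omega_j$ for its volume in dimension $j$. Except in Section 5.2, we assume
$$
1/K<V<\omega_j\Delta^j\qquad(1\le j\le D).\tag{1}
$$
Thus the ambient ball has room for a flat ball of volume $V$, and the uniform law on that ball is admissible.

### 2.2 Minimax Risk and Least Squares

The minimax risk is
$$
R_{n,\sigma}=\inf_{\hat d}\ \max_{j\in\{d,D\}}\ \sup_{P\in\mathcal P_j}\ \mathbb P\big(\hat d(Y)\ne j\big).
$$
The least-squares test with threshold $r$ outputs $d$ if and only if $\mathrm{Res}(Y)\le r$, where
$$
\mathrm{Res}(y)=\inf_{M\in\mathcal M_d}\Big(\frac1n\sum_{i=1}^n\mathrm{dist}(y_i,M)^2\Big)^{1/2}.
$$
This function is $n^{-1/2}$-Lipschitz on $\mathbb R^{mn}$. Two lengths govern the problem:
$$
a_n=\frac1\tau\Big(\frac Vn\Big)^{2/d},\qquad b_\sigma=\sigma\sqrt{2s\log(1/\sigma)},
$$
with $b_\sigma=0$ when $\sigma=0$. Constants $c,C>0$ may depend on the model parameters. Subscripts indicate further dependence.

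## 3 The Volume of Low-Dimensional Fits

In this section we define $\Psi$ through a flat interpolation problem, and show that it also controls fitting by curved manifolds.

### 3.1 Interpolation Bodies

Write $[f]$ for the Lipschitz constant of the Jacobian $\nabla f$ in operator norm. On a convex domain, $[f]$ is the essential supremum of $|\partial_e^2f|$ over points and unit vectors $e$. Let $\mathcal F$ be the set of $f:\mathbb R^d\to\mathbb R^s$ with compact support in $(0,1)^d$ and $[f]\le1$.

**Definition 1.** For points $u=(u_1,\dots,u_k)$ in $[0,1]^d$, the *interpolation body* $Z(u)\subset\mathbb R^{sk}$ is the closure of $\{(f(u_1),\dots,f(u_k)):f\in\mathcal F\}$. For $a,b\ge0$, let
$$
\mathcal E_k(u;a,b)=ak^{2/d}Z(u)+b\sqrt k\,\mathbb B .
$$
With $U_1,\dots,U_k$ independent and uniform on $[0,1]^d$, define
$$
w_k(a,b)=\mathbb E\,\mathrm{vol}\,\mathcal E_k(U;a,b),\qquad \Psi(a,b)=\Psi_{d,s}(a,b)=\limsup_{k\to\infty}w_k(a,b)^{1/k}.
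$$

**Proposition 1.** *Let $\kappa=(2\pi e/s)^{s/2}$.*

1. *$\Psi$ is nondecreasing in each argument, and $\Psi(\lambda a,\lambda b)=\lambda^s\Psi(a,b)$.*
2. *$\Psi(0,b)=\kappa b^s$, and $\Psi(a,b)\asymp(a+b)^s$ with constants depending only on $d,s$.*
3. *$\Psi$ is continuous on $[0,\infty)^2$.*
4. *For every $\eta>0$ and all large $k$, we have $w_k(a,b)\le((1+\eta)\Psi(a,b))^k$ for all $a,b\ge0$.*

**Proposition 2.** *$\Psi_{1,1}(1,0)=4e^2/27$.*

Both are proved in Appendix A.

### 3.2 Probability of Underestimating the Dimension

**Proposition 3.** *For every $\epsilon>0$ there are $n_0$ and $r_0>0$ such that, for $n\ge n_0$, $0\le r\le r_0$ and noiseless samples $X$ from any $Q\in\mathcal P_D$,*
$$
\mathbb P\big(\mathrm{Res}(X)\le r\big)\le\big((1+\epsilon)KV\,\Psi(a_n,r)\big)^n .
$$

*Proof outline.* We cut a fitting manifold into graphs over small cubes of total volume close to $V$, using one of finitely many systems of charts. We then sort the graphs into finitely many classes of small $C^1$ diameter. Half the difference of two functions in one class obeys the same curvature bound, and can be cut off near the boundary of its cube at little cost. By the Brunn–Minkowski inequality, passing to these half-differences can only increase the volume of fitted datasets. The pieces can then be packed into one flat cube. The full proof is in Appendices B and C.

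## 4 Dimension Recovery under Noise

### 4.1 Small Noise Regime

**Theorem 1.** *For every $\epsilon>0$ there are $n_0$ and $\sigma_0>0$ such that, for all $n\ge n_0$ and $0\le\sigma\le\sigma_0$,*
$$
(1-\epsilon)KV\,\Psi(a_n,b_\sigma)\le R_{n,\sigma}^{1/n}\le(1+\epsilon)KV\,\Psi(a_n,b_\sigma).
$$
*The upper bound is attained by the least-squares test with threshold $(1+\eta)b_\sigma$, for a suitable $\eta=\eta(\epsilon)>0$.*

*Proof outline.* The upper bound combines Proposition 3 with a Gaussian tail estimate (Appendix C). For the lower bound, we perturb a flat ball independently on cubes that each hold $k$ sample points. The resulting mixture is more likely than the $D$-dimensional alternative on a set of datasets with nearly the volume in Definition 1. No test can do well on that set (Appendix D).

By continuity of $\Psi$, Theorem 1 has two limiting forms as $n\to\infty$ and $\sigma\to0$.

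**Noise dominates:** If $\sigma\gg n^{-2/d}/\sqrt{\log n}$, then
$$
R_{n,\sigma}^{1/n}\sim KV\big(4\pi e\,\sigma^2\log(1/\sigma)\big)^{s/2}.
$$

**Curvature dominates:** If $\sigma\ll n^{-2/d}/\sqrt{\log n}$, the noise does not affect even the leading constant:
$$
R_{n,\sigma}^{1/n}\sim\Psi(1,0)\,KV\tau^{-s}(V/n)^{2s/d}.
$$
For curves against surfaces this equals $4e^2KV^3/(27\tau n^2)$.

### 4.2 Fixed Noise Regime

For $\sigma>0$, let $p$ and $q$ be the densities of one noisy observation under $P$ and $Q$. Define
$$
\mathcal A(\sigma)=\sup_{P\in\mathcal P_d,\ Q\in\mathcal P_D}\ \min_{0\le\theta\le1}\int p^\theta q^{1-\theta}.
$$

**Theorem 2.** *For every $\sigma>0$, we have $\lim_nR_{n,\sigma}^{1/n}=\mathcal A(\sigma)\in(0,1)$. Moreover, $\mathcal A(\sigma)\sim KV(4\pi e\sigma^2\log(1/\sigma))^{s/2}$ as $\sigma\to0$.*

The first statement follows from Chernoff's theorem by a standard compactness argument (Appendix E). The second follows by letting $n\to\infty$ in Theorem 1.

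### 4.3 Discussion

The following informal calculation explains the logarithm. A test with threshold $r\gg\sigma$ overestimates the dimension with probability about $\exp(-nr^2/2\sigma^2)$. When noise dominates, it underestimates the dimension with probability about $r^{sn}$. These balance at $r^2\approx2s\sigma^2\log(1/\sigma)$. The optimal test therefore tolerates residuals much larger than the typical noise. The ambient dimension affects only that typical size, so it drops out of the limit.

## 5 Implications

### 5.1 Choosing among Many Dimensions

**Corollary 1.** *If the dimension may be any of $1,\dots,D$, then as $n\to\infty$ and $\sigma\to0$ the $n$-th root of the minimax risk is*
$$
(1+o(1))\,KV\,\Psi_{D-1,1}\Big(\tau^{-1}(V/n)^{2/(D-1)},\ \sigma\sqrt{2\log(1/\sigma)}\Big).
$$

*Proof.* Call the two arguments $a$ and $b$. The pair $(D-1,D)$ gives the lower bound. For the upper bound, run all pairwise tests and output the dimension that wins all of its tests, if there is one. The error is at most $D$ times the largest pairwise error.

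Pairs with gap at least two have base $O((a+b)^2)$. For a pair $(d,d+1)$ with $d<D-1$, the curvature length is $o(a)$. By Proposition 1 its base is $KV\Psi_{D-1,1}(0,b)+o(a+b)$, which is at most the claimed value. ∎

### 5.2 Manifolds without a Volume Bound

When $V=\infty$, the reach still limits the volume to order $V_*=\Delta^m\tau_0^{d-m}$.

**Corollary 2.** *Let $V=\infty$, and replace (1) by $K\omega_j(\Delta/2)^j>1$ for $j=d,D$. For all large $n$ and small $\sigma\ge0$,*
$$
R_{n,\sigma}^{1/n}\asymp KV_*\Big(\frac1\tau\Big(\frac{V_*}n\Big)^{2/d}+\sigma\sqrt{\log(1/\sigma)}\Big)^{s},
$$
*with constants depending only on $m$. The first statement of Theorem 2 also holds.*

The proof is in Appendices D and E.

**Remark 1.** This covers the model of Kim et al. for $C^2$ manifolds, with $\tau_0$ and $\tau$ as their global and local reach. Their ambient cube lies between two balls whose radii differ by a factor $\sqrt m$. They also require local geodesic completeness and a lower bound on the volume of small balls. Our upper bounds do not need these conditions. The manifolds in our lower bound satisfy them, since each component is a graph of vanishing slope over a ball, flat near its rim.

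## 6 Conclusion

We have identified the minimax error of dimension estimation up to a factor $e^{o(n)}$, from noiseless data to a fixed noise level. Least-squares fitting is optimal throughout the small noise regime, and noise starts to matter at $\sigma\asymp n^{-2/d}/\sqrt{\log n}$. We have no closed form for $\Psi$ beyond the cases above, and we do not determine the exact constant when $V=\infty$. Our results are statistical and do not address the cost of computing the test.

## A Interpolation Bodies

The body $Z(u)$ is compact, convex and symmetric. It depends continuously on $u$, because $\mathcal F$ is equi-Lipschitz. We often use that $[\sum_jf_j]\le\max_j[f_j]$ for functions with disjoint supports.

### A.1 Proof of Proposition 1

**1.** Each $w_k^{1/k}$ has these properties.

**2.** We have $\omega_j\le(2\pi e/j)^{j/2}$, and the $j$-th roots of the two sides are asymptotically equal. Hence $\Psi(0,b)=\kappa b^s$.

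For every $\delta>0$, the class $\mathcal F$ has a uniform $\delta$-net of size at most $\exp(C\delta^{-d/2})$ (Kolmogorov and Tikhomirov, 1959). Taking $\delta=t/(ak^{2/d})$ gives, for all $u$ and $t>0$,
$$
\mathrm{vol}\,\mathcal E_k(u;a,b)\le\Big(e^{C(a/t)^{d/2}}\kappa\,(b+t)^s\Big)^k.\tag{2}
$$
The choice $t=a$ gives the upper bound.

For the lower bound, it suffices by monotonicity to show $\Psi(1,0)>0$. Let $k$ be a $d$-th power and divide the cube into $k$ equal subcubes. With probability $2^{-dk}k!/k^k\ge(2^de)^{-k}$, each subcube has one point in its concentric cube of half the side. Disjoint bump functions then show that $k^{2/d}Z(U)$ contains a product of $k$ balls of radius $c$ in $\mathbb R^s$.

**3.** Part 1 gives continuity where $a,b>0$, and part 2 gives it at the origin. Inequality (2) with $t=\sqrt a$ gives continuity where $a=0$. It remains to show $\limsup_{b\to0}\Psi(1,b)\le\Psi(1,0)$.

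Fix $\alpha\in(0,1/4)$ and a small $\theta>0$, and put $h=\theta k^{-1/d}$. Call an index $i$ *crowded* if $U_i$ is within $2h$ of another point or of the boundary. Call it *late* if $U_i$ is within $4h$ of an earlier point or of the boundary.

The crowded points that are not late are more than $4h$ apart, and each has a late point within $2h$. So there are at most twice as many crowded indices as late ones. Given the earlier points, an index is late with probability at most $C\theta$. Therefore
$$
\mathbb P(\text{more than }\alpha k\text{ crowded indices})\le2^k(C\theta)^{\alpha k/2}.
$$
By (2), we can fix $\theta$ so that this event contributes at most $\Psi(1,0)^k$ to $w_k(1,b)$, for all $b\le1$.

Outside this event, write $v\in\mathcal E_k(U;1,b)$ as $z+e$, with $z\in k^{2/d}Z(U)$ and $|e|^2\le kb^2$. Choose a set $S$ of $j=\lceil2\alpha k\rceil$ indices containing the crowded ones and those with $|e_i|>b/\sqrt\alpha$. The other $e_i$ are interpolated by disjoint bumps of radius $h$, whose seminorm is at most $Cb\alpha^{-1/2}h^{-2}$. This is at most $\alpha k^{2/d}$ once $b$ is small in terms of $\alpha$ and $\theta$. Thus
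$$
v_{S^c}\in(1+\alpha)k^{2/d}Z(U_{S^c}),\qquad v_S\in\mathcal E_j\big(U_S;(k/j)^{2/d},b\sqrt{k/j}\big).
$$
By (2), the second set has volume at most $(C\alpha^{-2s})^j$. Summing over $S$,
$$
w_k(1,b)\le\Psi(1,0)^k+\binom kj(C\alpha^{-2s})^j\Big((1+\alpha)\big(\tfrac k{k-j}\big)^{2/d}\Big)^{s(k-j)}w_{k-j}(1,0).
$$
Hence $\Psi(1,b)\le e^{C\alpha\log(1/\alpha)}\Psi(1,0)$ for small $b$. Now let $\alpha\to0$.

**4.** By homogeneity we may assume $a+b=1$, where $\Psi$ is bounded below. Round $(a,b)$ up to a fine finite grid. The claim follows from the definition of $\Psi$ at the grid points, monotonicity of $w_k$, and uniform continuity of $\Psi$. ∎

### A.2 Removing Boundary Conditions

For a cube $A$, let $\lambda A$ denote its concentric dilation.

**Lemma 1.** *Let $A\subset\mathbb R^d$ be a closed cube, $\beta,H>0$ and $\eta\in(0,1)$. The functions $f:2A\to\mathbb R^s$ with $[f]\le\beta$ and $\|f\|_{C^1}\le H$ can be split into finitely many classes with the following property. If $f,f'$ lie in one class, then $(f-f')/2$ agrees on $A$ with a function of seminorm at most $(1+\eta)\beta$ supported in the interior of $(1+\eta)A$.*

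*Proof.* Fix a smooth cutoff $0\le\chi\le1$ that equals one on $A$ and is supported in the interior of $(1+\eta)A$. For $g=(f-f')/2$, the product rule gives $[\chi g]\le\beta+C_\chi\|g\|_{C^1}$. By the Arzelà–Ascoli theorem, there is a finite partition into classes of $C^1$ diameter at most $\eta\beta/C_\chi$. ∎

We use this lemma together with the Brunn–Minkowski inequality, in the form
$$
\mathrm{vol}(W)\le\mathrm{vol}\big(\tfrac12(W-W)\big)\qquad\text{for compact }W.\tag{3}
$$

### A.3 Proof of Proposition 2

Let $Z^*(u)$ be the set of value vectors of the functions $x\mapsto\int_0^1(x-t)_+g(t)\,dt$ with $|g|\le1$. Then $Z(u)\subset Z^*(u)$. Conversely, apply Lemma 1 with $A=[0,1]$, then (3), and rescale $(1+\eta)A$ to unit length. This gives
$$
\mathbb E\,\mathrm{vol}\,Z^*(U)\le C_\eta(1+\eta)^{4k}\,\mathbb E\,\mathrm{vol}\,Z(U).
$$
We may therefore compute $\Psi_{1,1}(1,0)$ with $Z^*$ in place of $Z$.

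Let $u_1<\dots<u_k$. The volume formula for zonoids (Schneider, 2014, Section 5.3) reads
$$
\mathrm{vol}\,Z^*(u)=2^k\int_{0<t_1<\dots<t_k<1}\big|\det[(u_i-t_j)_+]\big|\,dt .
$$
Since $(u-t)_+=\int\mathbf 1_{t<z}\mathbf 1_{z<u}\,dz$, the continuous Cauchy–Binet formula (Karlin, 1968) gives
$$
\det[(u_i-t_j)_+]=\int_{z_1<\dots<z_k}\det[\mathbf 1_{z_l<u_i}]\,\det[\mathbf 1_{t_j<z_l}]\,dz .
$$
Apart from ties, the first determinant is $1$ if $z_1<u_1<z_2<\dots<z_k<u_k$. Otherwise it has a zero row or two equal rows, and vanishes. In the same way, the second is the indicator of $t_1<z_1<t_2<\dots<t_k<z_k$.

These constraints fix the order of all $3k$ variables, except within the $k-1$ pairs $\{u_i,t_{i+1}\}$. They therefore define a set of volume $2^{k-1}/(3k)!$, and
$$
\mathbb E\,\mathrm{vol}\,Z^*(U)=\frac{2^{2k-1}\,k!}{(3k)!}.
$$
After multiplication by $k^{2k}$, the $k$-th root tends to $4e^2/27$ by Stirling's formula. ∎

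## B Flattening the Manifolds

### B.1 Consequences of Positive Reach

Let $M\in\mathcal M_j$, and let $\Pi_x$ be the orthogonal projector onto $T_xM$. Federer (1959, Theorem 4.18) shows that a closed set has reach at least $t$ if and only if, for all its points $x,y$, the vector $y-x$ is within $|y-x|^2/(2t)$ of the tangent cone at $x$. Two points of $M$ with $|x-y|<2\tau_0$ are joined in $M$ by a path of length at most $2\tau_0\arcsin(|x-y|/2\tau_0)$ (Boissonnat et al., 2019, Theorem 1). With the curvature bound, these facts give
$$
|(I-\Pi_x)(y-x)|\le C|y-x|^2,\qquad\|\Pi_x-\Pi_y\|\le C|y-x|\qquad(x,y\in M).\tag{4}
$$

Federer's criterion also gives $\langle\nu,y-x\rangle\le|\nu||y-x|^2/(2\tau_0)$ for $\nu$ in the normal cone at $x$. So normal vectors $\nu$ at $x$ and $\nu'$ at $y$, of length at most $\tau_0/2$, satisfy
$$
|x+\nu-y-\nu'|\ge|x-y|/2 .
$$
For $\delta\le\tau_0$, the truncated normal cones at $\delta$-separated points thus have disjoint open $\delta/4$-neighborhoods, all contained in $2\Delta\mathbb B$. Each cone contains a subspace of dimension $m-j$. At a boundary point it is a half-space of dimension $m-j+1$. Comparing volumes gives the covering numbers
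$$
\mathrm{Cov}(M,\delta)\le C(m)\,\Delta^m\tau_0^{j-m}\delta^{-j},\qquad\mathrm{Cov}(\partial M,\delta)\le C\delta^{1-j}.\tag{5}
$$

### B.2 A Finite Family of Atlases

Let $A=[-\ell/2,\ell/2]^d$. An *atlas* is a list $(B_j,u_j,v_j)_{j\le J}$ of disjoint Borel sets $B_j\subset\mathbb R^m$ and affine maps $u_j:\mathbb R^m\to\mathbb R^d$, $v_j:\mathbb R^m\to\mathbb R^s$, with $u_j(B_j)\subset A$.

**Lemma 2.** *For every $\eta>0$ and all sufficiently small $\ell$, there is a finite family of atlases with the following property. Let $M\in\mathcal M_d$, and let $Q\in\mathcal P_D$ be carried by $N\in\mathcal M_D$. Then some atlas in the family and some functions $f_j:2A\to\mathbb R^s$ satisfy:*

1. *$J\ell^d\le(1+\eta)V$, and the image of $Q|_{B_j}$ under $(u_j,v_j)$ has density at most $(1+\eta)K$;*
2. *$[f_j]\le(1+\eta)/\tau$ and $\|f_j\|_{C^1}\le C$;*
3. *every $y\in N$ with $\mathrm{dist}(y,M)\le\ell$ lies in some $B_j$, and $|v_j(y)-f_j(u_j(y))|\le(1+\eta)\,\mathrm{dist}(y,M)$.*

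*Proof.* It suffices to prove this for small $\eta$, with $C\eta$ in place of $\eta$. We choose $\rho$ small in terms of $\eta$, and then $\ell$ small in terms of both.

**Boxes.** Let $\gamma=\rho/\lceil1/\eta\rceil$. Consider the $\lceil1/\eta\rceil$ grids of side $\rho$ in $\mathbb R^m$ obtained by shifting by multiples of $\gamma(1,\dots,1)$. A point is at distance less than $\gamma/2$ from the walls of at most $m$ of these grids. For one grid, the part of $M$ that close to the walls therefore has volume at most $m\eta V$.

Use this grid, with half-open boxes $G$, and let $G^+$ be the open $\gamma/2$-neighborhood of $G$. A point lies in at most $2^m$ of the sets $G^+$, so
$$
\sum_G\mathrm{vol}(M\cap G^+)\le(1+C\eta)V.\tag{6}
$$

**Coordinates.** Consider a box for which there are $x_0\in M\cap G^+$ and $y_0\in N\cap G$. Put $T=T_{x_0}M$ and $T'=T_{y_0}N$. Choose an $s$-dimensional subspace $E\subset T'\cap T^\perp$. Let $e_i,e_i'$ be principal vectors of the two $d$-planes $T$ and $T'\cap E^\perp$, and let $F$ be spanned by the vectors $e_i+e_i'$. Then $F\perp E$, and the principal angles of $F$ with either plane are half those between the planes, hence at most $\pi/4$. Call $G$ *aligned* if all angles between the two planes are at most $\eta$.

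Fix a finite $\eta$-net of the linear maps $\mathbb R^m\to\mathbb R^d\times\mathbb R^s$ with orthonormal rows. Choose $(u,v)$ in this net within $\eta$ of orthonormal coordinates on $F\oplus E$.

By (4), for small $\rho$, every chord or tangent vector $z$ of $M\cap G^+$ is within $\eta^2|z|$ of $T$. Likewise, every chord $z'$ of $N\cap G$ is within $\eta^2|z'|$ of $T'$. Consequently
$$
|v(z)|\le C\eta|z|,\qquad|u(z)|\ge\lambda|z|,\qquad|(u,v)(z')|\ge\lambda|z'|,\tag{7}
$$
where $\lambda=1/2$ in general and $\lambda=1-C\eta$ in an aligned box. The last inequality shows that the image of $Q|_G$ has density at most $\lambda^{-D}K$.

**Graphs.** For $x\in M\cap G^+$, let $L_x=v\circ(u|_{T_xM})^{-1}$. By (4) and (7), we have $\|L_x\|\le C\eta$ and
$$
\|L_x-L_{x'}\|\le C|u(x'-x)|,\qquad|v(x'-x)-L_xu(x'-x)|\le C|u(x'-x)|^2 .
$$
These are the hypotheses of Whitney's $C^{1,1}$ extension theorem (Stein, 1970, Chapter VI, Theorem 4). It provides $f:\mathbb R^d\to\mathbb R^s$ with
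$$
f(u(x))=v(x),\qquad\nabla f(u(x))=L_x,\qquad\|f\|_{C^1}+[f]\le C_1,
$$
where $C_1$ does not depend on $\eta$. For small $\rho$, we have $\|\nabla f\|\le C\eta$ on the convex set $u(G^+)$. If $y\in G$ is within $\ell$ of $M$, comparison with a nearest point of $M$ gives
$$
|v(y)-f(u(y))|\le(1+C\eta)\,\mathrm{dist}(y,M).\tag{8}
$$

Tile $\mathbb R^d$ by half-open cubes $A'$ of side $\ell$. Call a pair $(G,A')$ *active* if there are $y\in N\cap G$ and $x\in M$ with $u(y)\in A'$ and $|x-y|\le\ell$. Fix such witnesses for each active pair. Call an active pair *regular* if $G$ is aligned and $\mathrm{dist}(x,\partial M)>10\sqrt d\,\ell$, and *irregular* otherwise.

**Regular pairs.** Let $O$ be the part of $M$ at distance less than $10\sqrt d\,\ell$ from $x$. For small $\ell$, it lies in $G^+$. By (7), $u$ is a diffeomorphism from $O$ onto an open set, and this set is relatively closed in the open ball of radius $5\sqrt d\,\ell$ about $u(x)$. So $u(O)$ contains that ball, and hence contains $2A'$. Since $u$ is $1$-Lipschitz, (6) shows that there are at most $(1+C\eta)V\ell^{-d}$ regular pairs.

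On $2A'$ we have $f=v\circ\phi$, where $\phi=(u|_O)^{-1}$. For a unit vector $e$, split $\partial_e^2\phi=z+\nu$ into tangent and normal parts. The curvature bound gives $|\nu|\le(1+C\eta)/\tau$. Since $u(z+\nu)=0$, (7) gives $|z|\le2|\nu|$. Therefore
$$
|\partial_e^2f|\le|\nu|+C\eta|z|\le(1+C\eta)/\tau\qquad\text{on }2A'.
$$

**Irregular pairs.** By (5), at most $C_\eta\ell^{1-d}$ pairs have a witness within $10\sqrt d\,\ell$ of $\partial M$.

In a box that is not aligned, there is a unit vector $\nu\perp T'$ whose projection on $T$ has length at least $\eta/2$. Take witnesses $(x,y)$ and $(x',y')$ in this box, and put $z=x-x'$. Then $|\langle\nu,z\rangle|\le\eta^2|z|+4\ell$ and $\mathrm{dist}(z,T)\le\eta^2|z|$. It follows that
$$
\mathrm{dist}(z,T\cap\nu^\perp)\le5\eta|z|+8\ell/\eta .
$$
If $|z|\ge32\ell/\eta$, the projection of $z$ on the $(d-1)$-plane $T\cap\nu^\perp$ thus has length at least $|z|/2$. So the witnesses are covered by $C_\eta\ell^{1-d}$ balls of radius $32\ell/\eta$, and each ball accounts for at most $C_\eta$ cubes. In total there are at most $C_\eta\ell^{1-d}$ irregular pairs.

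**The atlas.** A regular pair contributes the set $G\cap u^{-1}(A')$ with coordinates $(u,v)$, where $u$ is translated to center $A'$ at the origin.

Fix an integer $\Lambda$ with $\Lambda^d\ge2^D$ and $\Lambda^2\ge C_1\tau$. For an irregular pair, first replace $u$ by $\Lambda u$ and split the dilated cube into $\Lambda^d$ cubes of side $\ell$. This lowers the density to at most $K$ and the seminorm to at most $1/\tau$, and preserves (8).

We obtain $J\ell^d\le(1+C\eta)V+C_\eta\ell$, so all three properties hold for small $\ell$. The grid, the net elements and the lists of regular and irregular pairs range over finite sets that do not depend on $M$ or $Q$. ∎

## C Upper Bounds

### C.1 Proof of Proposition 3

By continuity of $\Psi$, it suffices to bound the probability of $\mathrm{Res}(X)<r$ for small $r>0$. Fix a small $\eta$ and apply Lemma 2 with $\ell\le\eta V^{1/d}$. Put $\delta=r^2/\ell^2$ and $k=n-\lfloor\delta n\rfloor$.

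On this event, some $M\in\mathcal M_d$ satisfies $\sum_i\mathrm{dist}(X_i,M)^2<nr^2$. At least $k$ of the points are then within $\ell$ of $M$. We take a union bound over:

- the indices of these $k$ points;
- the atlas, among those satisfying property 1 of Lemma 2 for $Q$;
- the class of each $f_j$ in Lemma 1.

There are at most $C_\eta\binom nk$ choices. Fix one.

Place $J$ copies of $(1+\eta)A$ with disjoint interiors in $[0,L]^d$, where $L=(1+\eta)^3V^{1/d}$. After the corresponding translations, the charts combine into one map $(u,v)$ from $\bigcup_jB_j$ to $[0,L]^d\times\mathbb R^s$. The image of $Q$ under this map has density at most $(1+\eta)K$.

For positions $u=(u_1,\dots,u_k)$, let $\mathcal C(u)$ be the closure of the set of value vectors obtained by taking one function from each chosen class. By property 3, the vector of $v$-coordinates lies in
$$
W(u)=\mathcal C(u)+(1+\eta)r\sqrt n\,\mathbb B .
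$$
The functions provided by Lemma 1 have disjoint supports in $(0,L)^d$. Adding them gives
$$
\tfrac12\big(W(u)-W(u)\big)\subset\frac{(1+\eta)^2L^2}\tau Z(u/L)+(1+\eta)r\sqrt n\,\mathbb B .
$$
For small $r$, the right-hand side lies in $(1+C\eta)\,\mathcal E_k(u/L;a_n,r)$. Apply (3), integrate over $u$, and use Proposition 1(4). For large $n$ this yields
$$
\mathbb P(\mathrm{Res}(X)<r)\le C_\eta\binom nk\big((1+C\eta)KV\,\Psi(a_n,r)\big)^k .
$$
Finally, $\binom nk\le(e/\delta)^{\delta n}$ and $(KV\Psi(a_n,r))^{k-n}\le(\kappa r^s)^{-\delta n}$ for small $r$. As $\delta=r^2/\ell^2$, both are at most $(1+\eta)^n$ for $r\le r_0(\eta)$. Also $C_\eta\le(1+\eta)^n$ for large $n$. ∎

### C.2 Upper Bound in Theorem 1

For $\sigma=0$ the test never errs on $\mathcal P_d$, and Proposition 3 applies directly. Let $\sigma>0$ and $r=(1+\eta)b_\sigma$, and let $\xi\in\mathbb R^{mn}$ collect the noise. We use
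$$
\mathbb Ee^{\lambda|\xi|^2/2}=(1-\lambda)^{-mn/2}\qquad(0\le\lambda<1).
$$
Markov's inequality with $\lambda=1/(1+\eta)$ gives, for small $\sigma$,
$$
\mathbb P\big(\sigma|\xi|>r\sqrt n\big)\le\big(C_\eta\sigma^{(1+\eta)s}\big)^n\le(\kappa b_\sigma^s)^n\le\big(KV\Psi(a_n,b_\sigma)\big)^n.\tag{9}
$$
Under $\mathcal P_d$ we have $\mathrm{Res}(Y)\le\sigma|\xi|/\sqrt n$, so (9) bounds the error.

Under $\mathcal P_D$, an error implies $\mathrm{Res}(X)\le r+\sigma|\xi|/\sqrt n$. Outside the event in (9), this threshold is at most $2r\le r_0$. Conditionally on such a $\xi$, Proposition 3 and Proposition 1(1) bound the error by
$$
\big((1+\eta)KV\Psi(a_n,r)\big)^n\Big(1+\frac{\sigma|\xi|}{r\sqrt n}\Big)^{sn}.
$$
With $\lambda=s\sigma/r$, the last factor is at most $e^{\lambda\sqrt n|\xi|}\le e^{\lambda(n+|\xi|^2)/2}$. Since $\lambda\to0$ as $\sigma\to0$, its expectation is at most $(1+\eta)^n$ for small $\sigma$. The total error is thus at most $2((1+C\eta)KV\Psi(a_n,b_\sigma))^n$. ∎

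Of assumption (1), this appendix used only $KV>1$. It used the volume bound only for $\mathcal M_d$.

## D Lower Bounds

### D.1 A Prior on One Cube

**Lemma 3.** *Let $\mathcal U$ be a compact set of $k$-tuples of distinct points of $(0,1)^d$, and let $\eta\in(0,1)$. There are $c_0,\delta_0>0$ and a random smooth $f\in\mathcal F$ with the following property. For every $u\in\mathcal U$, the law of $(f(u_i))_{i\le k}$ has density at least $c_0$ on $(1-\eta)Z(u)+\delta_0\mathbb B$.*

*Proof.* Take a smooth cutoff supported in $(0,1)^d$ that equals one at all points occurring in $\mathcal U$. Its products with $\mathbb R^s$-valued polynomials of degree less than $k$ form a finite-dimensional space. Evaluation at any $u\in\mathcal U$ maps this space onto $\mathbb R^{sk}$. By compactness, the singular values of these maps are bounded above and below.

Let $g$ be uniform on a centered Euclidean ball of this space, small enough that $[g]\le\eta$. For some $\delta_0>0$, the density of $(g(u_i))_i$ is then bounded below on $2\delta_0\mathbb B$, uniformly in $u$.

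Independently, let $g'$ be uniform on a finite $\delta_0/\sqrt k$-net of $(1-\eta)\mathcal F$ in the uniform norm. By mollification, the net can be chosen to consist of smooth members of that class. Then $f=g+g'$ has the required property. ∎

### D.2 Stacks of Flat Balls

Write points of $\mathbb R^m$ as $(u,v,w)\in\mathbb R^d\times\mathbb R^s\times\mathbb R^{m-D}$. A *stack* is a subset $M_0=\Omega\times\Sigma$ of the open ambient ball, where $\Omega\subset\mathbb R^d$ is a closed ball and $\Sigma\subset\mathbb R^{m-d}$ is a finite set with mutual distances greater than $2\tau_0$. Densities below refer to Lebesgue measure in $(u,v)$ and counting measure in $w$.

**Proposition 4.** *Let $M_0$ be a stack of volume $V_0$, with $1/K<V_0\le V$. Suppose that under some $Q\in\mathcal P_D$ the coordinate $w$ takes finitely many values, and that $Q$ has density $K$ near $M_0$. Put $a=\tau^{-1}(V_0/n)^{2/d}$. Then, as $n\to\infty$ and $\sigma\to0$,*
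$$
R_{n,\sigma}^{1/n}\ge(1-o(1))\,KV_0\,\Psi(a,b_\sigma).
$$

*Proof.* Put $t=a+b_\sigma$. By compactness, it suffices to treat sequences along which $(a,b_\sigma)/t$ converges to some $(\bar a,\bar b)$. By Proposition 1, we must show $\liminf R_{n,\sigma}^{1/n}/t^s\ge KV_0\Psi(\bar a,\bar b)$.

Fix a small $\eta$. Tuples of distinct interior points have full measure. By Definition 1 and Stirling's formula, there are therefore $k$ and a set $\mathcal U$ as in Lemma 3 such that
$$
\frac{k^ke^{-k}}{k!}\int_{\mathcal U}\mathrm{vol}\,\mathcal E_k(u;\bar a,\bar b)\,du\ge\big((1-\eta)\Psi(\bar a,\bar b)\big)^k.\tag{10}
$$
The risk is nonincreasing in $n$. Since $t\ge a$, raising $n$ to the next multiple of $k$ changes the desired bound on the risk by a factor at most polynomial in $n$. So we assume $n=Jk$.

**The mixture.** Shrink $\Omega$ so that the stack has volume $(1-\eta)V_0>1/K$. Define $h$ by $Jh^d=(1-2\eta)V_0$. For large $n$, the sheets contain $J$ cubes of side $h$ with disjoint interiors, at a distance from the rims that is bounded below.

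On the $j$-th cube, with corner $z_j$, displace the sheet in the $v$-direction by
$$
f(u)=\alpha f_j\big((u-z_j)/h\big),\qquad\alpha=h^2/\tau=(1-2\eta)^{2/d}ak^{2/d},
$$
where the $f_j$ are independent draws from Lemma 3. Elsewhere set $f=0$. Then $[f]\le1/\tau$, and $\|f\|_{C^1}\to0$ uniformly.

By Taylor's inequality and Federer's criterion, each displaced sheet has reach at least $\tau$, and hence curvature at most $1/\tau$. For large $n$, the sheets remain more than $2\tau_0$ apart, lie in the ambient ball, and have total volume at most $V$. So the image $P_f$ of the uniform law on the shrunken stack belongs to $\mathcal P_d$.

We reveal the noiseless coordinates $w(X_i)$, which can only lower the risk. The noise in these coordinates is then uninformative and can be discarded. Let $p_f$ and $q$ be the resulting densities of one observation, and put $\bar p=\mathbb E_f\,p_f^{\otimes n}$. For $\sigma=0$, let $\bar p$ instead be the density of the absolutely continuous part of $\mathbb E_fP_f^{\otimes n}$. Adding the two error probabilities of any test gives Le Cam's bound
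$$
2R_{n,\sigma}\ge\int\min\{\bar p,q^{\otimes n}\}.\tag{11}
$$

**The ambiguous datasets.** Put $r=(1-\eta)b_\sigma$ if $\bar b>0$, and $r=0$ otherwise. For a point near a sheet, measure $v$ from that sheet. Let $\Gamma$ consist of the datasets with exactly $k$ points over each cube, such that in every cube

- the rescaled positions $\tilde u$, listed in order of index, lie in $\mathcal U$;
- the vector of heights lies in $(1-\eta)\alpha Z(\tilde u)+r\sqrt k\,\mathbb B$.

For large $n$, the last set contains $(1-C\eta)\,t\,\mathcal E_k(\tilde u;\bar a,\bar b)$. The indices can be assigned to the cubes in $n!/(k!)^J$ ways. Using $n!\ge(n/e)^n$, $h^d=(1-2\eta)V_0k/n$ and (10), we get
$$
\mathrm{vol}\,\Gamma\ge\big((1-C\eta)V_0\,t^s\,\Psi(\bar a,\bar b)\big)^n.\tag{12}
$$
All heights in $\Gamma$ tend to zero, as does $\sigma$. Hence $q^{\otimes n}\ge((1-\eta)K)^n$ on $\Gamma$ for large $n$.

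**The mixture is large on $\Gamma$.** We claim that $\bar p^{1/n}\to\infty$ uniformly on $\Gamma$. In this step, constants may depend on $\eta$, $k$ and $\mathcal U$.

If $\sigma=0$, then $r=0$ and Lemma 3 gives $\bar p^{1/n}\ge c\alpha^{-s}\to\infty$.

If $\sigma>0$, restrict the convolution defining $p_f$ to base points within $\sigma$ of $u$. Since $f$ is $1$-Lipschitz,
$$
p_f(u,v,w)\ge c\sigma^{-s}e^{-(|v-f(u)|+\sigma)^2/2\sigma^2}\ge c'\sigma^{-s}e^{-(1+\eta)|v-f(u)|^2/2\sigma^2}.
$$
In one cube, write the height vector as $z+e$, with $z\in(1-\eta)\alpha Z(\tilde u)$ and $|e|\le r\sqrt k$. By Lemma 3, the value vector of $f$ is within $\sigma$ of $z$ with probability at least $c\min\{1,\sigma/\alpha\}^{sk}$. In that case its squared distance to the height vector is at most $(1+\eta)kr^2+C\sigma^2$. The cubes are independent, so
$$
\bar p^{1/n}\ge c\max\{\sigma,\alpha\}^{-s}\exp\big(-(1+\eta)^2r^2/2\sigma^2\big).
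$$
If $\bar b=0$, then $r=0$ and this tends to infinity. If $\bar b>0$, then $\alpha=O(b_\sigma)$ and it is at least $c\,b_\sigma^{-s}\sigma^{s(1-\eta^2)^2}$, which also tends to infinity. This proves the claim.

The integrand in (11) is therefore eventually at least $((1-\eta)K)^n$ on $\Gamma$. Combine this with (12) and let $\eta\to0$. ∎

**Lower bound in Theorem 1.** Take $\Sigma=\{0\}$ and a centered ball $\Omega$ of volume $V$. Let $Q$ be uniform on the centered solid ellipsoid in $\mathbb R^D\times\{0\}$ that has semi-axes $\Delta$ in the $u$-directions, equal semi-axes in the $v$-directions, and volume $1/K$. By (1), this convex set belongs to $\mathcal M_D$ and contains the stack in its relative interior. Proposition 4 applies with $V_0=V$. ∎

**Proof of the rate in Corollary 2.** By (5), every $M\in\mathcal M_d$ has volume at most $C(m)V_*$. Appendix C and Proposition 1(2) give the upper bound.

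For the lower bound, take
$$
\Omega=\tfrac\Delta2\mathbb B,\qquad\Sigma=3\tau_0\mathbb Z^{m-d}\cap\tfrac\Delta4\mathbb B,\qquad N=\tfrac{3\Delta}4\mathbb B\times\big(3\tau_0\mathbb Z^{m-D}\cap\tfrac\Delta4\mathbb B\big),
$$
where the first factor of $N$ lies in $\mathbb R^D$. The stack has volume at least $c(m)V_*$ and greater than $1/K$. It lies in the relative interior of $N\in\mathcal M_D$, whose volume also exceeds $1/K$. Let $Q$ be uniform on a subset of $N$ of volume $1/K$ that contains a neighborhood of the stack, and apply Proposition 4. ∎

## E Fixed Noise

We prove the first statement of Theorem 2. The argument only needs both classes to be nonempty, so it also covers Corollary 2.

**The limit lies in $(0,1)$.** Positivity holds because noisy densities are positive. By (4), every $Q\in\mathcal P_D$ gives mass at most $C\delta^D$ to balls of small radius $2\delta$. By (5), it gives mass at most $C\delta^s$ to the $\delta$-neighborhood of any $M\in\mathcal M_d$. Fix $\delta$ so that this is at most $1/2$. The two classes are then at Wasserstein-1 distance at least $\delta/2$, so their weak closures are disjoint compact sets.

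Gaussian convolution is injective, and $\int\sqrt{pq}$ is weakly continuous in $(P,Q)$ by dominated convergence. Its maximum over the closures is therefore less than one, and so is $\mathcal A(\sigma)$.

**Lower bound.** For a fixed pair, the $n$-th root of the optimal testing error converges to $\min_\theta\int p^\theta q^{1-\theta}$ (Chernoff, 1952). Take the supremum over pairs.

**Upper bound.** Let $\varphi_\sigma$ be the noise density and $g(y)=\sup_{|x|\le\Delta}\varphi_\sigma(y-x)$. Choose a ball $B$ with $\int_{B^c}g\le\eta$. On $B$, the logarithms of all noisy densities are uniformly bounded and equi-Lipschitz. So there are finitely many noisy densities $p_j$ from $\mathcal P_d$ such that every other one is bounded by some
$$
\hat p_j=(1+\eta)p_j\mathbf 1_B+g\mathbf 1_{B^c}.
$$
Define $\hat q_l$ in the same way for $\mathcal P_D$. Output $d$ if and only if $\max_j\hat p_j^{\otimes n}(Y)\ge\max_l\hat q_l^{\otimes n}(Y)$. Either error probability is at most
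$$
\sum_{j,l}\int\min\{\hat p_j^{\otimes n},\hat q_l^{\otimes n}\}\le\sum_{j,l}\Big(\min_\theta\int\hat p_j^{\,\theta}\hat q_l^{\,1-\theta}\Big)^n\le C_{\eta,\sigma}\big((1+\eta)\mathcal A(\sigma)+\eta\big)^n .
$$
Take $n$-th roots, let $n\to\infty$, and then let $\eta\to0$. ∎
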